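# Two Streams Suffice: Randomized Local Optimization in Anchored Line Sampling

Claude

*Autonomous unpublished manuscript*

A population sampler can move one of its streams along the line through an anchor point that is found by optimization from another stream. We prove that, if the optimization is suitably randomized, two streams overcome ill-conditioning in every dimension $d$. The results hold for every density $\pi$ such that $\pi^{-1/(d+1)}$ is convex, including all log-concave densities and the multivariate Cauchy. With $2(d+1)$ exactly solved convex programs per iteration, the sampler comes within total variation distance $\varepsilon$ of equilibrium in $O(d^7\{d^2+\log(1/\varepsilon)\})$ iterations, uniformly over all such targets and all interior starting points. A second version needs a known interior ball and a bound on an aspect ratio. It solves logarithmically many approximate projection problems per iteration, and its mixing time is polynomial in $d$ and in the logarithm of that ratio. Apart from the optimizer's workspace, both versions store $O(d)$ numbers. In contrast, with at most $d-2$ streams, deterministic gradient anchors mixed with isotropic moves can have a spectral gap that is polynomially small in the condition number.

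KEY WORDS: Adaptive direction sampling; Conjugate-gradient Monte Carlo; Convex optimization; Log-concave density; Population size; Ratio of uniforms; Spectral gap; Uniform ergodicity.

## 1. INTRODUCTION

Liu, Liang, and Wong (2000) showed how to put an optimizer inside an exact Markov chain Monte Carlo algorithm. Their conjugate-gradient Monte Carlo (CGMC) builds on the adaptive direction sampling (ADS) of Gilks, Roberts, and George (1994). It keeps $m$ streams, optimizes from one of them to obtain an anchor, and moves another along the line through that anchor. They observed that any optimization method may be used, reported good results with two to five streams, and asked how $m$ affects convergence.

Present theory offers little support for such small populations when the target is ill-conditioned. Bounds for hit-and-run depend polynomially on the anisotropy of the target (Kook and Vempala 2026; Zhang 2026). Affine-invariant population samplers need more than $d$ streams even to be irreducible (Roberts and Gilks 1994; Goodman and Weare 2010; Chen 2025). Rounding algorithms learn a $d\times d$ matrix (Lovász and Vempala 2007). Dikin walks on polytopes compute a matrix at every step (Chen and Kook 2026). So does John's walk on general convex bodies, which mixes in $\tilde O(d^7)$ steps from a warm start (Gustafson and Narayanan 2023). Each of these remedies stores the shape of the target in some form.

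We show that the shape need not be stored, because a randomized optimizer can supply it afresh with each anchor. Throughout, the target is a density on $\mathbb R^d$ such that

$$\pi^{-1/(d+1)}\ \text{is convex (with the value }+\infty\text{ where }\pi=0). \tag{1}$$

This class contains the log-concave densities, the multivariate $t$ densities with at least one degree of freedom, and their restrictions to convex sets. The main result, Theorem 2, bounds the spectral gap and the worst-start mixing time for two anchor rules. For one rule the bounds depend on the target only through $d$. For the other they also involve the logarithm of an aspect ratio, and the number of optimizations per iteration is only of the order of that logarithm. To our knowledge, this is the first linear-memory reduction of log-concave sampling to convex optimization whose cost is polynomial in $d$ and at most polylogarithmic in the condition number.

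Section 2 defines the sampler and isolates the property of an anchor that gives rapid convergence. Section 3 constructs anchors with that property. Section 4 treats multiple tries, exact line sampling, and a fixed reference point. Section 5 gives examples, including one on which the original anchors fail, and Section 6 discusses limitations. The letters $c$ and $C$ denote positive absolute constants.

## 2. GENERAL METHODOLOGY OF ANCHORED LINE SAMPLING

### 2.1 Reduction to a Convex Body

Let $f\propto\pi$ and $n=d+1$. Define $K\subset\mathbb R^n$ as the closure of

$$\{(t,t\xi):\ \xi\in\mathbb R^d,\ t>0,\ t^{n}<f(\xi)\}. \tag{2}$$

This is the ratio-of-uniforms region (Kinderman and Monahan 1977), which Karawatzki, Leydold, and Pötzelberger (2005) combined with hit-and-run. The volume element is $t^d\,dt\,d\xi$. Hence $K$ has finite positive volume, and $\xi\sim\pi$ when $(t,t\xi)$ is uniform on $K$.

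With $V=f^{-1/n}$, the set (2) is $\{(t,y):t>0,\ tV(y/t)<1\}$. It is convex under (1), because the perspective of a convex function is convex. A convex set of finite positive volume is bounded, so $K$ is a convex body. The map $(t,y)\mapsto y/t$ carries lines into lines. It therefore suffices to study line sampling for the uniform distribution on an arbitrary convex body $K\subset\mathbb R^n$.

### 2.2 The Sampler and Its Convergence

An *anchor rule* assigns a random point $A_x$ to each interior point $x$ of $K$. Given streams $x_1,\ldots,x_m$, one iteration is as follows.

**Anchored line sampler**

1. Choose an ordered pair $(i,b)$ of distinct indices uniformly. We call $x_b$ the *reference*.
2. Generate $A=A_{x_b}$ with fresh randomness.
3. Draw $\rho$ uniformly from $[-1/n,1/n]$ and propose $x_i^+=A+e^\rho(x_i-A)$. Reject if $x_i^+\notin K$. Otherwise accept with probability $\min\{1,e^{n\rho}\}$.

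Step 3 is a Metropolis update of the log-radius in polar coordinates about $A$, as in the stretch move of Goodman and Weare (2010). Because $A$ does not depend on $x_i$, the kernel $P$ is reversible with respect to the uniform distribution $\Pi$ on $K^m$. Its *spectral gap* is the infimum of $\mathcal E(F)/\operatorname{var}(F)$, where $\mathcal E(F)=\frac12E\{F(Z_1)-F(Z_0)\}^2$ for the stationary chain $(Z_t)$.

We measure displacements at $x$ by the symmetric convex set

$$M(x)=\{v:\ x+v\in K,\ x-v\in K\},$$

known as the Macbeath region. For $0<\tau\le1/2$, call an anchor rule *$(\tau,H)$-regular* if the following hold at every interior point $x$:

- **(R1)** With probability at least $.9$, $A_x+\frac14M(x)\subset K$.
- **(R2)** For all $u,w\in\tau M(x)$, the laws of $A_x+u$ and $A_{x+w}$ are within total variation distance $.1$.
- **(R3)** $A_x$ has a density bounded by $e^H/\operatorname{vol}(K)$.

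The anchor's distribution need not be close to the target.

**Theorem 1.** With a $(\tau,H)$-regular rule and $m\ge2$, the spectral gap is at least $c\tau^2/(mn^4)$. If $m=2$ and $0<\varepsilon<1$, then from every pair of interior points the chain is within total variation distance $\varepsilon$ of $\Pi$ after

$$Cn^4\tau^{-2}\{H+n\log(3n)+\log(1/\varepsilon)\}$$

iterations.

*Proof.* First let $m=2$. We use the conductance method of Lovász (1999). If $p,Z,Z',q$ lie in this order on a chord $[p,q]$ of $K^2$, the cross-ratio distance is

$$\Delta(Z,Z')=\frac{|Z-Z'|\,|p-q|}{|p-Z|\,|Z'-q|}.$$

Every measurable partition $S_1,S_2,S_3$ of $K^2$ satisfies

$$\Pi(S_3)\ge\Delta(S_1,S_2)\,\Pi(S_1)\,\Pi(S_2) \tag{3}$$

(Lovász 1999; Lovász and Vempala 2007, thm. 2.5).

Put $\eta=\tau/(36n^2)$. Since $\Delta(Z,Z')\ge|Z-Z'|/\min\{|p-Z|,|q-Z|\}$, the inequality $\Delta(Z,Z')<\eta$ implies $Z'-Z\in\eta M(x_1)\times\eta M(x_2)$, where $Z=(x_1,x_2)$. By Lemma 1 below, $P^3(Z,\cdot)$ and $P^3(Z',\cdot)$ are then within total variation distance $1-c_1$, where $c_1=.03^3$.

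Take a set $S$ with $\Pi(S)\le1/2$. Let $S_1$ consist of the interior states in $S$ with $P^3(Z,S^c)<c_1/2$. Let $S_2$ consist of those in $S^c$ with $P^3(Z,S)<c_1/2$, and let $S_3$ be the rest. Then $\Delta(S_1,S_2)\ge\eta$. If $\Pi(S_3)<\Pi(S)/2$, then $\Pi(S_1)\ge\Pi(S)/2$ and $\Pi(S_2)\ge1/4$, and (3) applies. In either case $\Pi(S_3)\ge\eta\Pi(S)/8$. By a union bound and reversibility,

$$3\Pr(Z_0\in S,Z_1\notin S)\ge\Pr(Z_0\in S,Z_3\notin S)\ge\frac{c_1}{4}\Pi(S_3)\ge\frac{c_1\eta}{32}\Pi(S).$$

So the conductance is at least $c\eta$. The gap is at least a constant times the squared conductance (Lawler and Sokal 1988), so the two-stream gap satisfies $\gamma\ge c\tau^2/n^4$.

For general $m$, the kernel is the average of the two-stream kernels over all pairs. Let $\operatorname{var}_{ij}$ and $\operatorname{var}_i$ denote variances over the indicated streams. By the Efron–Stein inequality,

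$$\mathcal E(F)\ge\gamma\binom m2^{-1}\sum_{i<j}E\operatorname{var}_{ij}(F)\ge\frac\gamma m\sum_iE\operatorname{var}_i(F)\ge\frac\gamma m\operatorname{var}(F).$$

It remains to treat an arbitrary start with $m=2$. Call a proposal *inward* if $\rho\in[-1/n,-1/(2n)]$, an event of probability $1/4$. An inward proposal has the form

$$x_i^+=(1-\theta)x_i+\theta A,\qquad \frac1{3n}\le\theta=1-e^\rho<1. \tag{4}$$

If $A\in K$, it is accepted with probability at least $e^{-1}$.

Call a block of two iterations *successful* if it makes accepted inward moves of stream 1 and then stream 2. By (R1), this has probability at least $.03^2$ from any state. By (R3) and (4), the law of the new state restricted to this event has density at most $D=(3n)^{2n}e^{2H}$ with respect to $\Pi$. Such a bound is preserved by $P$.

Decompose according to the first successful block. After $C\log(2/\varepsilon)$ iterations, the law of the chain is the sum of a measure bounded by $CD\,\Pi$ and a measure of mass at most $\varepsilon/2$. Step 3 rejects with probability at least $\frac12\int_0^1(1-e^{-s})\,ds=1/(2e)$, so the spectrum of $P$ lies in $[-1+1/e,1]$. Hence $P$ contracts centered functions in $L^2(\Pi)$ by the factor $1-c\tau^2/n^4$. After $Cn^4\tau^{-2}\log(CD/\varepsilon)$ further iterations, the first measure is within $\varepsilon/2$ of the multiple of $\Pi$ with the same mass. ∎

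**Lemma 1.** Let $m=2$, let $x_1,x_2$ be interior points, and let $u_i\in\eta M(x_i)$. The chains started at $(x_1,x_2)$ and $(x_1+u_1,x_2+u_2)$ can be coupled to agree after three iterations with probability at least $.03^3$.

*Proof.* Let both chains use the same indices, the same $\rho$, and the same acceptance variable. Suppose that we want to update stream $i$, and that the discrepancy of the reference satisfies $u_b\in\tau M(x_b)$. Choose any $u\in\tau M(x_b)$, possibly depending on $\rho$. By (R1) and (R2), the anchors can be coupled so that, with probability at least $.7$,

$$A'=A+u,\qquad A'\in K,\qquad A+\tfrac14M(x_b)\subset K.$$

Thus, with probability at least $\frac12\cdot\frac14\cdot.7e^{-1}>.03$, both chains make an accepted inward move of stream $i$ with such anchors. The new discrepancy is $u_i^+=(1-\theta)u_i+\theta u$. By convexity and (4),

$$M(x_i^+)\supset(1-\theta)M(x_i)+\frac1{12n}M(x_b). \tag{5}$$

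If $u_i\in\{\tau/(3n)\}M(x_b)=12n\eta M(x_b)$, we may take $u=-(1-\theta)u_i/\theta$. This makes $u_i^+=0$, and we call it *merging*.

First update stream 1 with $u=0$. By (5), $u_1^+\in\eta M(x_1^+)$ and $u_2\in12n\eta M(x_1^+)$. We can therefore merge stream 2. By (5) again, $u_1^+\in12n\eta M(x_2^+)$, so we can then merge stream 1. ∎

## 3. USING LOCAL OPTIMIZATION TO PRODUCE ANCHORS

### 3.1 Two Anchor Rules

Both rules use a fixed interior point $z$ and run in $N$ stages. For a reference $x$, put

$$o=\frac{x+z}2,\qquad K_j=o+\frac j{2N}(K-o),\qquad j=0,\ldots,N.$$

Stage $j$ optimizes over $K_j$, which after rescaling is an optimization over $K$. The feasible set grows from stage to stage. This is the key device, because it leaves the output of each stage with room to move in every direction at the next.

For the first rule, $N=n$. The point $z$ is computed once, by taking $z_j$ to be the midpoint of the range of $y_j$ over $\{y\in K:y_i=z_i\text{ for }i<j\}$.

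**Range anchor.** For $j=1,\ldots,n$:

1. Minimize and maximize $y_j$ over $\{y\in K_j:y_i=A_i\text{ for }i<j\}$, obtaining an interval $I_j$.
2. Draw the coordinate $A_j$ from the beta$(3,3)$ distribution rescaled to $I_j$.

For the region (2), the first stage is a search for the mode of $\pi$. The later stages compute profile intervals over level sets of $\pi$. Sequential sampling from ranges found by linear programming is familiar for contingency tables (Chen, Dinwoodie, and Sullivant 2006), where the feasible set does not grow.

For the second rule, suppose that we know $z$, $r$, and $R$ with $B(z,r)\subset K\subset B(z,R)$, where $B$ denotes a Euclidean ball. Put

$$N=L=\lceil\log_2(16\sqrt n\,R/r)\rceil,\qquad s_j=2^{1-j}R,$$

and let $g_1,g_2,\ldots$ be independent standard Gaussian vectors.

**Projection anchor**

1. Set $a_0=o$.
2. For $j=1,\ldots,L$, put $Y_j=a_{j-1}+s_jg_j$. Use any deterministic solver to find, from $K_j$ and $Y_j$, a point $a_j\in K_j$ within distance $s_j/(40\sqrt L)$ of the projection of $Y_j$ onto $K_j$.
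3. Return $A=Y_{L+1}=a_L+s_{L+1}g_{L+1}$.

The decreasing noise levels resemble those of annealed and proximal diffusion samplers (Song and Ermon 2019; Fang, Díaz, Buchanan, and Sulam 2025). Here the output serves only as an anchor, so neither its bias nor the solver's error affects the invariant distribution.

### 3.2 Convergence Bounds

**Theorem 2.** Let $K\subset\mathbb R^n$ be any convex body, for example the region (2) of a density satisfying (1).

(a) With range anchors and $m\ge2$, the spectral gap is at least $c/(mn^7)$. For $m=2$, the chain is within total variation distance $\varepsilon$ of $\Pi$ after $Cn^7\{n^2+\log(1/\varepsilon)\}$ iterations, from every interior start.

(b) With projection anchors, the corresponding bounds are $c/(mn^6L^4)$ and $Cn^6L^4\{nL+\log(1/\varepsilon)\}$.

The proof uses two geometric facts. The first says that a translation of the feasible set has little effect on these optimization problems if it is small relative to the room around a feasible point. Its Euclidean length does not matter.

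**Lemma 2.** Let $G$ be closed and convex, let $0<\beta\le1$, and suppose that $a\pm v/\beta\in G$. Put $h(y)=(1-\beta)y+\beta a$. Then

$$a\in G\cap(G+v),\qquad h(G)\subset G+v,\qquad h(G+v)\subset G. \tag{6}$$

Moreover, the projections $p$ and $q$ of any point $y$ onto $G$ and $G+v$ satisfy

$$|p-q|^2\le\beta|y-a|^2. \tag{7}$$

*Proof.* The set $G$ contains $a+sv$ for $|s|\le1/\beta$. For $y\in G$,

$$h(y)-v=(1-\beta)y+\beta(a-v/\beta),\qquad h(y+v)=(1-\beta)y+\beta\{a+(1-\beta)v/\beta\}.$$

This proves (6). The optimality conditions for projection give $\langle y-p,h(q)-p\rangle\le0$ and $\langle y-q,h(p)-q\rangle\le0$. Adding them,

$$|p-q|^2\le\beta\{\langle y-p,q-a\rangle+\langle y-q,p-a\rangle\}.$$

Since $a$ lies in both sets, $|y-p|^2+|p-a|^2\le|y-a|^2$, and likewise for $q$. Bounding each inner product by half the sum of the squared norms gives (7). ∎

**Lemma 3.** The point $z$ of the range anchor satisfies $M(z)\supset12^{-n}(K-K)$.

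*Proof.* Let $T_j=\{y\in K:y_i=z_i\text{ for }i\le j\}$ and $D_j=T_j-T_j$. We show by downward induction that $z+12^{j-n}D_j\subset T_j$. This is trivial for $j=n$.

Assume it for $j$, and take $v\in D_{j-1}$. Choose $p\in T_{j-1}$ with extreme $j$th coordinate on the side indicated by the sign of $v_j$. Then $v=\mu(p-z)+v'$ with $0\le\mu\le2$, $v'_j=0$, and $v'\in3D_{j-1}$. Thus $v'/3$ is the difference of two points of $T_{j-1}$ with equal $j$th coordinates. Shrink both toward an extreme point on the opposite side of $z_j$ until they lie in $T_j$. The scale factor is at least $1/2$, so $v'\in6D_j$.

With $\delta=12^{j-1-n}$, the point $z+\delta v$ is the midpoint of $z+2\delta\mu(p-z)\in T_{j-1}$ and $z+2\delta v'\in T_j$. Hence it lies in $T_{j-1}$. ∎

*Proof of Theorem 2.* By Theorem 1, it suffices to prove regularity with $(\tau,H)=(cn^{-3/2},Cn^2)$ in case (a), and with $(\tau,H)=(1/(4000nL^2),\,nL)$ in case (b).

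Fix $u,w\in\tau M(x)$. Running either rule from the reference $x+w$ and subtracting $u$ amounts to replacing $K_j$ by $K_j+v_j$, where

$$v_j=\Big(1-\frac j{2N}\Big)\frac w2-u\in2\tau M(x)\subset4\tau M(o).$$

By convexity,

$$K_j=K_{j-1}+\frac1{2N}(K-o)\supset K_{j-1}+\frac1{2N}M(o). \tag{8}$$

So Lemma 2 applies with $G=K_j$, $v=v_j$, $\beta=8N\tau$, and *any* $a\in K_{j-1}$. Our choices of $\tau$ make $\beta\le1/8$. We also note that

$$K_N=\tfrac12K+\tfrac14x+\tfrac14z. \tag{9}$$

*(a) Range anchors.* Since $A\in K_N$, (R1) follows from (9).

For (R2), fix values of $A_1,\ldots,A_{j-1}$ that have positive density under both the original and the translated procedure. Some $a\in K_{j-1}$ has these as its first $j-1$ coordinates. The map $h$ preserves these coordinates. By (6), its action on the $j$th coordinate sends each of the two intervals $I_j$ and $I_j'$ into the other. Their corresponding endpoints therefore differ by at most $2\beta|I_j|$.

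The square root of the beta$(3,3)$ density is $\sqrt{30}\{t(1-t)\}_+$, which is Lipschitz with compact support. After rescaling $I_j$ to $[0,1]$, the square roots of the two conditional densities thus differ by at most $C\beta$ in $L^2$. Their Hellinger affinity is at least $1-C\beta^2$. Integrating out the coordinates from last to first shows that the joint laws have affinity at least $1-Cn\beta^2$. Their total variation distance is at most $C\sqrt n\,\beta=8Cn^{3/2}\tau$. This is at most $.1$ when $\tau=cn^{-3/2}$.

For (R3), let $\ell_j$ be the length of the range of the $j$th coordinate over the section of $M(o)$ on which the first $j-1$ coordinates vanish. By (8), $|I_j|\ge\ell_j/(2n)$. The central section of a symmetric convex body is the largest among parallel sections, so $\prod_j\ell_j\ge\operatorname{vol}M(o)$. Since $M(o)\supset\frac12M(z)$, Lemma 3 gives $\operatorname{vol}M(o)\ge2^{-n}12^{-n^2}\operatorname{vol}(K)$. The density of $A$ is therefore at most

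$$2^n\Big/\prod_j|I_j|\le(8n)^n12^{n^2}/\operatorname{vol}(K).$$

*(b) Projection anchors.* We have $s_{L+1}\le r/(16\sqrt n)$, and $|g_{L+1}|\le4\sqrt n$ with probability at least $15/16$. On this event $z+4s_{L+1}g_{L+1}\in K$, so (9) gives $A\in\frac34K+\frac14x$. This proves (R1).

The final Gaussian step bounds the density of $A$ by $(2s_{L+1})^{-n}$. This is at most $2^{nL}/\operatorname{vol}(K)$, because $\operatorname{vol}(K)\le(2R)^n$. This proves (R3).

For (R2), we compare the laws of the whole path $(Y_1,\ldots,Y_{L+1})$ under the original and translated procedures. Absorbing a shift into successive noise terms is an idea used in privacy amplification by iteration (Feldman, Mironov, Talwar, and Thakurta 2018).

Both paths are Markov chains with Gaussian transitions of equal variances. The means of $Y_1$ differ by $v_0$, and $|v_0|\le2\tau R$. Evaluate the two conditional means of $Y_{j+1}$ along the original path. By (7) with $a=a_{j-1}$, and the error bound for the solver, they differ by at most

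$$\sqrt\beta\,s_j|g_j|+\frac{s_j}{20\sqrt L}.$$

Since $s_j=2s_{j+1}$, the chain rule bounds the Kullback–Leibler divergence of the original law from the translated law by

$$2\tau^2+L\Big(4\beta n+\frac1{100L}\Big)=2\tau^2+32nL^2\tau+.01\le.02.$$

Pinsker's inequality gives total variation distance at most $.1$ for the paths, and hence for their endpoints. ∎

With $m=2$, the sampler stores only the two streams, $z$, and a fixed number of working vectors. Outside the optimizer, each iteration needs one test of membership in $K$, which for (2) is one evaluation of $f$.

## 4. OTHER VARIATIONS OF THE SAMPLER

### 4.1 Multiple Tries and Exact Line Sampling

The gap bounds persist if step 3 is replaced by a multiple-try update of the log-radius with suitable weights. Let $\phi$ be the conditional density of the log-radius and $T$ the uniform proposal density. Choose the symmetric function of Liu et al. (2000) so that a trial $y$ from $x$ has weight $\min\{1,\phi(y)/\phi(x)\}$. Each sum of $k$ weights is at most $k$. Their equation (4) then shows that the flow from $x$ to $y$ is at least $T(x,y)\min\{\phi(x),\phi(y)\}$, which is the flow of the single-try update. So the Dirichlet form does not decrease, for any number of tries $k$.

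One may also draw exactly from the line in the original space. For streams $\xi_1,\ldots,\xi_m\in\mathbb R^d$, an iteration is as follows:

1. Choose $(i,b)$ as before. Lift $\xi_b$ to $x_b=(t,t\xi_b)$, with $t^n$ uniform on $(0,f(\xi_b))$.
2. Generate $A_{x_b}=(t',t'\alpha)$. For a regular rule, $t'\ne0$ almost surely.
3. Redraw $\xi_i$ on the line $\alpha+se$ through it, with density proportional to $|s|^{d-1}\pi(\alpha+se)$.

**Theorem 3.** Under (1) and with a regular rule, the gap of this chain is at least half that of the anchored line sampler on the region (2).

*Proof.* Let $x_1,\ldots,x_m$ be independent and uniform on $K$, and let $F$ be a function of the corresponding $\xi_1,\ldots,\xi_m$. Let $\bar F$ be the conditional mean of $F$ given the indices, the streams other than $i$, the anchor, and the line through $\alpha$ and $\xi_i$. By polar coordinates, the exact draw samples from this conditional law. Its Dirichlet form is therefore $E(F-\bar F)^2$.

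A move of the anchored line sampler keeps $\xi_i$ on the same line and preserves its joint law with the conditioning variables. Writing $F^+$ for the value after that move,

$$\tfrac12E(F^+-F)^2\le E(F^+-\bar F)^2+E(F-\bar F)^2=2E(F-\bar F)^2.\qquad∎$$

### 4.2 A Fixed Reference

After a preliminary run, the reference can be frozen at a central point. This improves the gap bound by a factor of $n^2/\log n$. Let $\mu$ and $\Sigma$ be the mean and covariance of the uniform law on $K$, and write $\|v\|_\Sigma=(v^{\mathsf T}\Sigma^{-1}v)^{1/2}$. By Markov's inequality, the average $\bar x$ of $40n$ independent uniform points satisfies $\|\bar x-\mu\|_\Sigma\le1/2$ with probability at least $.9$.

**Theorem 4.** Let $n\ge2$ and $\|\bar x-\mu\|_\Sigma\le1/2$. A single stream, updated with independent anchors $A_{\bar x}$ from a $(\tau,H)$-regular rule, has spectral gap at least $c\tau^2/(n^2\log n)$.

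*Proof.* The body $K$ contains the unit $\|\cdot\|_\Sigma$-ball about $\mu$ (Kannan, Lovász, and Simonovits 1995, thm. 4.1). Hence $M(\bar x)$ contains the ball of radius $1/2$. The merging step of Lemma 1 couples any two states within distance $\delta=\tau/(6n)$ in one iteration, with probability at least $.03$.

By Klartag (2023), an isotropic log-concave law has Cheeger constant at least $c/\sqrt{\log n}$. So if $S_1$ and $S_2$ are at $\|\cdot\|_\Sigma$-distance at least $\delta$, the remainder of $K$ has probability at least $c\delta(\log n)^{-1/2}$ times the smaller of their probabilities. Use this in place of (3) in the proof of Theorem 1. ∎

## 5. EXAMPLES

### 5.1 An Ill-Conditioned Smooth Target

Let $f=e^{-U}$, where $I\preceq\nabla^2U\preceq\kappa I$ and $U(0)=\min U=0$. Then $K$ is described by $U(y/t)\le n\log(1/t)$. Its points satisfy $0\le t\le1$ and $|y|^2\le2nt^2\log(1/t)\le n/e$. Conversely, if $|t-1/2|\le1/4$ and $|y|\le1/(4\sqrt\kappa)$, then $U(y/t)\le1/2\le n\log(4/3)$.

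We may therefore take $z=(1/2,0)$, $r=1/(4\sqrt\kappa)$, and $R=\sqrt n$. Two streams, with $O(\log(n\kappa))$ projections per iteration, have spectral gap at least $c/\{n^6\log^4(n\kappa)\}$.

### 5.2 The Original Anchors

The anchors of ADS, and those found by exact gradient or conjugate-gradient line searches, commute with the orthogonal symmetries of a Gaussian target. This rules out a comparable bound for small populations.

**Theorem 5.** Let $2\le m\le d-2$, $\kappa\ge1$, and $\pi=N(0,\operatorname{diag}(1,\ldots,1,1/\kappa))$. Consider any mixture of $\pi^m$-reversible updates of the following two kinds:

(a) One stream moves along the line joining it to an anchor. The anchor is a deterministic function of the other streams and commutes with the orthogonal symmetries of $\pi$.

(b) One stream moves along a uniformly distributed direction, chosen independently of the state.

The spectral gap is at most $C_d\kappa^{-1/8}$, where $C_d$ depends only on $d$.

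*Proof.* Delete the last coordinate of each stream, and let $W\subset\mathbb R^{d-1}$ be the span of the resulting vectors. Let $F$ be the squared length of the projection of the first basis vector onto $W$. In equilibrium, $\dim W=m<d-1$, and $F$ has a nondegenerate beta distribution that does not depend on $\kappa$.

The orthogonal map that fixes $W$ and the last axis and negates their complement is a symmetry of $\pi$. It fixes every stream, so it fixes the anchor. After an update of kind (a), the new span is thus contained in $W$. By stationarity it has dimension $m$, so $F$ is unchanged.

Consider an update of kind (b), with direction $e$ and length $\ell$. The last coordinate changes by $\ell|e_d|$, whose second moment is at most $4/\kappa$ by stationarity. Hence

$$\Pr(\ell>\kappa^{-1/8})\le\Pr(|e_d|\le\kappa^{-1/4})+\Pr(\ell|e_d|>\kappa^{-3/8})\le C_d\kappa^{-1/4}.$$

The change in $F$ is at most $\min\{1,\ell/D\}$, where $D$ is the distance in $\mathbb R^{d-1}$ from the moving stream to the span of the others. The variable $D$ has a chi distribution with $d-m\ge2$ degrees of freedom, so $E(1/D)\le C$. Thus $\mathcal E(F)\le C_d\kappa^{-1/8}$. ∎

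### 5.3 Network Flows

Let $K$ be the set of flows in a connected network with given supplies and finite edge bounds, and suppose that some flow lies strictly within the bounds. The flows on the edges outside a spanning tree serve as coordinates. Each range $I_j$ is then found by maximum-flow computations, which need linear memory and a number of operations polynomial in the number of edges.

By Theorem 2(a), a nearly uniform flow can be drawn in linear memory. The number of operations on real numbers is polynomial in the number of edges and $\log(1/\varepsilon)$, whatever the supplies and bounds. Real-valued tables with given positive margins are a special case.

## 6. DISCUSSION

For targets satisfying (1), the population size required by anchored line sampling depends on how the anchors are produced. With the anchors of Theorem 5, even $d-2$ streams cannot overcome ill-conditioning. With randomized optimization over growing sets, two streams can. A polynomial-time method for the convex programs of Section 3 therefore gives a polynomial-time sampler that needs only $O(d)$ additional stored numbers.

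These results count optimization problems. They do not bound the cost or workspace of a general solver, and the anchors differ from those used in the experiments of Liu et al. (2000). The powers of $d$ are large, and we do not claim that they are sharp. When a $d\times d$ matrix can be stored, rounding methods have better bounds. Finally, condition (1) excludes multimodal targets. Whether optimization-based anchors admit comparable guarantees for a broad multimodal class is not settled here.
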